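# Graphical Games That Are Hard for Every Perturbation Ray

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuation method of Govindan and Wilson finds a Nash equilibrium by following a path determined by a freely chosen perturbation ray. Blum, Shelton, and Koller adapted the method to graphical games and asked whether a well-chosen ray can speed it up or steer it. We show that in the worst case no ray makes it efficient, even one chosen with full knowledge of the game. We construct two-action graphical games with $O(n)$ agents, bounded degree, bounded treewidth, and a unique equilibrium, in which the path of every nonzero ray changes support at least $3^n$ times. For two-action games of bounded degree, we also show that it is PSPACE-hard to find any equilibrium on the path of any ray. Both results survive tracking errors and payoff perturbations below a fixed constant. They follow from a simulation theorem, which builds a game that forces every ray to follow a prescribed homotopy. The degree bounds are large constants, and the payoffs are not sums of pairwise terms, so the results do not cover two-agent or polymatrix games.

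## 1 Introduction

Graphical games (Kearns, Littman, & Singh, 2001) describe interactions among many agents, each of whom cares about only a few others. A general method for solving them exactly is due to Blum, Shelton, and Koller (2006), who built on the work of Govindan and Wilson (2003) (GW hereafter). The method pays a bonus for each action, large enough to make the game trivial. It then withdraws the bonuses along a ray while tracking an equilibrium.

When the degree of the graph is bounded, each step of this method takes polynomial time. Its efficiency therefore depends on the length of the path, which depends on the ray. Blum et al. left open how long the path can be. They also asked whether the ray can be selected to shorten the computation, or to lead to a particular equilibrium.

The choice of ray is powerful. It has a free real parameter for every action, and it can encode the answer. If a game has a pure equilibrium, for example, the ray that rewards its actions reaches it with no change of support. For this reason, the hardness of computing equilibria says nothing about whether a short path exists. A ray can also disable a hard instance directly: a large bonus freezes any agent in any gadget, and bonuses of different magnitudes release the agents in any order. The classical lower bounds of Savani and von Stengel (2006) and Goldberg, Papadimitriou, and Savani (2013) do not face this difficulty. They treat a prescribed starting game, or the finitely many rays of the Lemke–Howson algorithm.

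In this paper, we prove lower bounds that hold for all rays at once. We give two-action graphical games of bounded degree in which every path is exponentially long. We give other such games in which every equilibrium on every path encodes the solution of a PSPACE-complete problem. No genericity assumption is made about the ray.

Our approach is to let the game detect its own perturbation. Bonuses vary linearly along a ray, so they cannot conceal a signal that grows quadratically. We use this to raise an alarm inside the game while the perturbation is still too weak to disturb the game's circuitry. The alarm then serves as the parameter of a second homotopy, which we design and the ray cannot alter.

### 1.1 Outline and Guide to Background Material

Section 2 reviews graphical games and continuation paths; Blum et al. (2006) give a fuller treatment. Section 3 states the two lower bounds. Section 4 contains our main technical contribution, the simulation theorem. Section 5 uses it to construct long paths, and Appendix B uses it to prove PSPACE-hardness. We discuss related work and conclude in Section 6. Notation is collected in Appendix A. The proofs rely only on Nash's existence theorem, the Weierstrass approximation theorem, and one completeness result stated in Section 3.

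## 2 Game Theory

### 2.1 Graphical Games

Every agent in this paper has two actions, which we label $+4$ and $-4$. We represent a mixed strategy of agent $i$ by its mean $s_i\in[-4,4]$. The *advantage* $P_i(s)$ is the expected payoff of action $+4$ minus that of action $-4$. It is a multilinear polynomial in the strategies of the other agents. Conversely, any such polynomial is the advantage for the payoff function $s_iP_i(s)/8$, so we specify games by their advantages.

Two agents are adjacent if either appears in the advantage of the other. Degree and treewidth refer to this undirected graph.

### 2.2 Continuation Methods for Games

**Perturbations.** Only the difference $b_i$ between the two bonuses of agent $i$ affects its behavior. A *ray* is thus a vector $b\neq0$ with one entry per agent. In the perturbed game $G\oplus\lambda b$, the advantage of agent $i$ is $P_i(s)+\lambda b_i$.

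**Equilibria.** We call $s$ an *$\varepsilon$-equilibrium at $\lambda$* if, for every agent $i$,
$$P_i(s)+\lambda b_i>\varepsilon\ \Rightarrow\ s_i=4,\qquad P_i(s)+\lambda b_i<-\varepsilon\ \Rightarrow\ s_i=-4 .$$
This is the well-supported notion of approximation. It says that $s$ is an exact equilibrium for some bonus vector within $\varepsilon$ of $\lambda b$ in each coordinate.

**Paths.** An *$\varepsilon$-path for $b$* is a continuous curve $(\lambda(t),s(t))$, $t\geq0$, such that $s(t)$ is an $\varepsilon$-equilibrium at $\lambda(t)$, with $\lambda(0)=0$ and $\lambda(t)\to+\infty$. We call $s(0)$ its *endpoint*. Negative values of $\lambda$ are allowed.

The GW method starts at a value of $\lambda$ so large that every agent has a dominant action. Suppose we stop it at any equilibrium of $G$ that it finds, read its trajectory backward, and extend it by the initial pure profile. The result is a $0$-path. A statement about all $\varepsilon$-paths therefore covers the exact method, any continuous resolution of degeneracies, and any continuous tracking with error at most $\varepsilon$.

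## 3 Computational Complexity

Our first result concerns the length of the path.

**Theorem 1.** *There are constants $\varepsilon>0$ and $\Delta$, and a finite set of rational payoff tables, with the following property. For every $n$, one can construct from these tables, in time polynomial in $n$, a two-action graphical game with $O(n)$ agents, degree and treewidth at most $\Delta$, and exactly one Nash equilibrium. For every ray $b\ne0$ and every $\varepsilon$-path for $b$, there are an action and times $t_0<\dots<t_{3^n}$ at which the probability of that action alternates between being $1$ and being at most $3/4$.*

*Proof.* Deferred to Section 5. ∎

Every path thus has exponential Euclidean length and at least $3^n$ changes of support. The algorithm of Blum et al. stops at each support boundary, so it needs at least $3^n$ iterations to follow any such path.

Our second result concerns where the path leads. An instance of OTHER END OF THIS LINE consists of circuits $S,P:\{0,1\}^n\to\{0,1\}^n$. There is an arc from $v$ to $v'$ when $S(v)=v'$ and $P(v')=v$. The vertex $0^n$ has an outgoing arc and no incoming arc, and the task is to find the last vertex of the path that starts there. This problem is PSPACE-complete (Papadimitriou, 1994; see also Goldberg et al., 2013).

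**Theorem 2.** *There are constants $\varepsilon>0$ and $\Delta$, and a polynomial-time map from instances of OTHER END OF THIS LINE to two-action graphical games of degree at most $\Delta$, with payoff tables from a fixed finite set, having the following property. For every ray $b\neq0$, the solution can be recovered in polynomial time from the endpoint of any $\varepsilon$-path for $b$. It suffices to know the endpoint's probabilities to within $1/32$.*

*Proof.* Deferred to Appendix B. ∎

It is therefore PSPACE-hard to produce an equilibrium that the continuation method could find. This holds even if one may choose the ray, run the method past its first equilibrium, and compute the result by any means.

If each payoff changes by at most $\varepsilon/2$, then each advantage changes by at most $\varepsilon$. Exact paths of the new game are then $\varepsilon$-paths of the old one, which gives the following.

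**Corollary 3.** *The conclusions of Theorems 1 and 2 about paths hold for the exact paths of every game whose payoffs are within $\varepsilon/2$ of those constructed.*

In particular, the lower bounds hold for open sets of games. They persist under bounded random noise of a small constant magnitude, even if the ray is chosen after the noise is seen.

## 4 Simulating a Homotopy

### 4.1 Networks

We describe the homotopy to be simulated by a *network*. Its variables, all in $[-4,4]$, are a parameter $\theta$ and a value $z_v$ for each node $v$. Each node has a polynomial $f_v$ in these variables, with $|f_v|\le1$ on its whole domain. An *$\eta$-solution* is an assignment with $|z_v-f_v|\le\eta$ for every node. Cycles are allowed.

A network may also have up to four *probes*, which are needed only in Section 5. Probe $j$ contributes a further variable $r_j$, called its *reader*, which the nodes may use. It also has a linear form $L_j$ in the variables. In the game, the probe will be a single agent with strategy $y_j$ and advantage $L_j$.

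A *library* is a finite set of rational polynomials from which all $f_v$ and $L_j$ are drawn, together with a bound on how many times any one variable is used. Put $K=2^{14}$.

**Theorem 4.** *Fix a library and $0<\eta\le1/100$. There are $\varepsilon\in(0,\eta)$, a degree bound, and a finite set of rational payoff tables for which the following holds. Every network with $n$ nodes can be converted in polynomial time into a two-action graphical game $G$ with $O(n)$ agents, using these tables and obeying this degree bound. Each variable is represented by the average strategy of a fixed set of agents. For every ray $b\neq0$ there are $\lambda^\circ\in(0,\infty]$ and a set of* healthy *probes, omitting at most one probe, such that:*

*(a) Every $\varepsilon$-equilibrium with $0\le\lambda\le\lambda^\circ$ gives an $\eta$-solution, and has $|r_j-y_j/4|\le\eta$ for each healthy probe.*

*(b) If $\lambda^\circ<\infty$, every $\varepsilon$-equilibrium at $\lambda^\circ$ has $\theta\ge1-\eta$. If $\lambda^\circ=\infty$, then $b$ vanishes outside the probes and all probes are healthy.*

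*(c) On every continuous curve of $\varepsilon$-equilibria that starts at $\lambda=0$ and keeps $0\le\lambda\le\lambda^\circ/K$, we have $|\theta|\le\eta$.*

*(d) All exact equilibria of $G$ have the same value of $\theta$. Each solves the network exactly, has $r_j=y_j/4$, and is determined by its node values and probe strategies.*

Whatever the ray, a path must therefore carry $\theta$ from about $0$ to about $1$ while the network is working correctly.

**Example 5.** Suppose that the ray causes an error $\lambda p$ in some node. Let a detector compute $N$ times the square of this error. The ray perturbs the detector too, so its output is $Np^2\lambda^2+p'\lambda$ for some $p'$. The ray can make this vanish at one positive value of $\lambda$. If the output is bounded at both $\lambda$ and $\lambda/4$, however, then $|\lambda p|=O(N^{-1/2})$. So the detector responds before the error becomes harmful.

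This example cannot be implemented as it stands. Advantages are multilinear, so they contain no squares, and a ray can move a single agent without producing any curvature. We therefore replicate every variable and tolerate one bad replica. We must also protect the detectors themselves, without creating equilibria of $G$ in which they keep each other switched on.

### 4.2 The Construction

**Constants.** Let $\delta=\eta/1000$ and $N_1=\lceil9/\delta^2\rceil$. We next choose a large multiple $k$ of $4$ and set $\gamma=k^{-3}$. We then choose a large integer $N_2$, and finally a small $\varepsilon\le\gamma$. Each choice depends only on the library, $\eta$, and the earlier choices. Constants hidden in $O(\cdot)$ depend only on the library and $\eta$.

**Gates.** A *gate* consists of two agents, with strategies $x$ and $w$, and a *target* $T$. The target is a multilinear polynomial that does not involve $w$. The advantage of $x$ is $w$, and the advantage of $w$ is $T-x$. We write $p$ for the entry of the ray belonging to $w$, and $q$ for the entry belonging to $x$. Let $[u]$ denote $u$ clipped to $[-4,4]$.

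**Lemma 6.** *Let $T'=T+\lambda p$. In any $\varepsilon$-equilibrium at $\lambda$:*

1. *If $|\lambda q|\le3$, then $|x-[T']|\le\varepsilon$.*
2. *If $|\lambda q|\le3$ and $|T'|<4-\varepsilon$, then $|w+\lambda q|\le\varepsilon$.*
3. *If $|T'|\ge5$, then $w=4\,\mathrm{sgn}\,T'$.*
4. *If $|\lambda q|\ge5$ and $|T'|\le3$, then $|x|=|w|=4$.*

*Proof.* For (1), suppose $x<[T']-\varepsilon$. Then $T'-x>\varepsilon$, so $w=4$. Hence $w+\lambda q\ge1$, and so $x=4$, a contradiction. The other direction is symmetric. In (2), part (1) gives $|x|<4$, so the advantage $w+\lambda q$ is at most $\varepsilon$ in magnitude. In (3), the sign of $T'$ determines the best response of $w$. In (4), the sign of $\lambda q$ determines $x$, and then $|T'-x|\ge1$ determines $w$. ∎

**Bundles.** A *bundle* $B$ consists of $k$ gates with a common target $T_B$. Its *value* $z_B$ is the average of their strategies $x$.

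For a polynomial $f$ in bundle values, form $\hat f$ by replacing each power $z_B^j$ with the average product of $j$ distinct strategies $x$ from $B$. Then $\hat f$ is multilinear. Only an $O(1/k)$ fraction of $j$-tuples contain a repetition, so
$$\hat f=f+O(1/k)\tag{1}$$
for each of the finitely many polynomials to which we apply this. The two agree exactly when the strategies $x$ are constant within each bundle.

We place the gates of each bundle on the vertices of a prism, that is, two cycles of length $k/2$ joined by rungs. We split its edges into three perfect matchings.

**Stations.** Each node $v$ gets a bundle with target $\hat f_v$. Each reader $r_j$ gets a bundle with target $y_j/4$. Every one of these bundles is placed in its own *station*, and the stations are put in any linear order. A station consists of two *modules*:

- The first contains the node or reader bundle, a *relay* bundle, and nine *list detectors*.
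- The second contains nine more list detectors, an *error detector* for the relay, and an error detector for the node bundle if there is one.

The second module of the first station also contains a *pair detector* for each pair of readers. All detectors are bundles. We call node, reader, and relay bundles *computing bundles*.

**Relays.** Let $\psi:\mathbb R\to[0,1]$ be continuous, with $\psi(u)=0$ for $|u|\le1/3$ and $\psi(u)=1$ for $|u|\ge2/3$. The inputs of a relay are the values of all detectors in its station and the value of the preceding relay, if any. Its target is $\hat f$, where $f$ is a rational polynomial, bounded by $1$, that is within $\eta/2$ of the maximum of $\psi$ over the inputs. The parameter $\theta$ is the value of the last relay.

**Detectors.** The error detector of a node or relay bundle $B$, with polynomial $f_B$, has target
$$N_1\,\widehat{(z_B-f_B)^2}.$$
The pair detector of readers $i$ and $j$ has target
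$$N_1(r_i-y_i/4)(r_j-y_j/4).$$

Each module has three *lists*, one for each matching. A list contains the difference $x_g-x_{g'}$ for each edge $gg'$ of that matching in every bundle of the module. It also contains $w_g$ for every gate of the module. The entries of a list involve disjoint sets of agents.

Let $E_j$ be the $j$th elementary symmetric polynomial. For each list $a$ of a module and each $j\in\{2,3,4\}$, one list detector $D$ in the *other* module of the station has target
$$N_2\,\bigl(1-\widehat{z_D^2}/16\bigr)\,E_j(a).$$
The middle factor prevents the detector from saturating in the unperturbed game.

All targets are multilinear, and none involves an agent $w$ of its own bundle. Stations have bounded size, and each interacts with boundedly many others. The game therefore has the size, degree, and payoff tables claimed.

### 4.3 Analysis

Fix a ray. Let $\bar p_B$ be the average of $p_g$ over the gates of $B$. Define the *level* of a bundle and the *size* of a gate $g\in B$ by
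$$\ell_B=T_B+\lambda\bar p_B,\qquad d_g=\max\{|p_g-\bar p_B|,\ |q_g|\}.$$
An $\varepsilon$-equilibrium is *quiet* if $|\ell_D|\le1$ for every detector $D$. A number $\lambda\ge0$ is *regular* if $\lambda d_g\le2$ for every gate and $\lambda|\bar p_B|\le1/4$ for every computing bundle.

We first show that there are no false alarms.

**Lemma 7.** *Suppose that $\lambda b$ vanishes outside the probes. Then every $\varepsilon$-equilibrium at $\lambda$ has $|z_B-T_B|\le\varepsilon$ for every bundle, and $|T_D|\le1/10$ for every detector. In an exact equilibrium, every gate has $x=T$ and $w=0$, and every detector has target $0$.*

*Proof.* By Lemma 6, every gate has $|x-[T]|\le\varepsilon$. Computing bundles have $|T|\le1+O(1/k)$, so their values are within $\varepsilon$ of their targets. By (1), the error and pair detectors then have targets $O(1/k)$.

Suppose a list detector has $|T|\ge4-\varepsilon$. Its strategies $x$ are then all within $2\varepsilon$ of the same end of $[-4,4]$. The middle factor of its target is thus at most $\varepsilon$. For small $\varepsilon$ this gives $|T|<1$, a contradiction.

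All targets are therefore less than $4-\varepsilon$ in magnitude, so every gate has $|w|\le\varepsilon$. All list entries are at most $2\varepsilon$ in magnitude, and the list detectors have targets as small as we wish. In an exact equilibrium, the strategies $x$ are constant within each bundle, so (1) is exact and the same argument applies with no errors. ∎

The next lemma shows that two quiet equilibria severely restrict the ray.

**Lemma 8.** *Suppose that $\lambda_1>0$ is regular and that quiet equilibria exist at $\lambda_1$ and $\lambda_1/4$. Then:*

1. *Every detector has $\lambda_1|\bar p_D|\le11$.*
2. *Every quiet equilibrium with $0\le\lambda\le\lambda_1/100$ has $|\ell_D|\le1/5$ for all detectors.*
3. *Every computing bundle, except possibly one reader, has $\lambda_1|\bar p_B|\le\delta$.*
4. *In each module we can designate one* exceptional *gate as follows. Every other gate has $\lambda_1|q_g|\le\gamma$, and any two other gates in one bundle have $\lambda_1|p_g-p_{g'}|\le k\gamma$. The exceptional gate has $\lambda_1|q_g|\le\gamma$ or $\lambda_1|p_g-\bar p_B|\le k\gamma$.*

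*Proof.* Consider a quiet equilibrium with $0\le\lambda\le\lambda_1$. All levels are at most $3/2$ in magnitude, so every gate has $|T'|\le7/2$. By Lemma 6, up to errors of at most $\varepsilon$,
$$x_g=T_B+\lambda p_g,\qquad w_g=-\lambda q_g,\qquad z_B=\ell_B .$$
The targets cancel in the differences $x_g-x_{g'}$. Up to errors of $2\varepsilon$, each list is therefore $\lambda/\lambda_1$ times a fixed vector $a^*$, whose entries are the numbers $\lambda_1(p_g-p_{g'})$ and $-\lambda_1q_g$. By (1), the middle factor of each list detector lies in $[0.9,1.1]$.

For $k$ large and $\varepsilon$ small, every detector consequently satisfies
$$\bigl|\ell_D-\phi A_D(\lambda/\lambda_1)^j-\lambda\bar p_D\bigr|\le1/100\quad\text{for some }\phi\in[0.9,1.1].\tag{2}$$
Here $j\ge2$ and $A_D$ do not depend on the equilibrium. They are:

- for an error detector, $j=2$ and $A_D=N_1\lambda_1^2\bar p_B^2$;
- for a pair detector, $j=2$ and $A_D=N_1\lambda_1^2\bar p_B\bar p_{B'}$, where $B,B'$ are its readers;
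- for a list detector, $j$ is its index and $A_D=N_2E_j(a^*)$.

Applying (2) to the two given equilibria yields
$$|\phi_1A_D+\lambda_1\bar p_D|\le1.01,\qquad|4^{1-j}\phi_2A_D+\lambda_1\bar p_D|\le4.04 .$$
Hence $(0.9-1.1/4)|A_D|\le5.05$, so $|A_D|\le9$. Part 1 follows, and substituting both bounds into (2) gives part 2. Part 3 follows from $|A_D|\le9$ and the choice of $N_1$.

For part 4, the entries of $a^*$ are at most $4$ in magnitude, and $|E_j(a^*)|\le9/N_2$ for $j=2,3,4$. We use the identity
$$\sum_{i<i'}a_i^2a_{i'}^2=E_2(a)^2-2E_1(a)E_3(a)+2E_4(a).$$
For large $N_2$, its right side at $a^*$ is at most $\gamma^4$. So each $a^*$ has at most one *large* entry, meaning one greater than $\gamma$ in magnitude.

Suppose first that some gate of the module has $\lambda_1|q_g|>\gamma$. It supplies the large entry of all three lists, so no other entry is large. We designate this gate. Prisms are connected, so the required bounds on $p$ follow.

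Otherwise, at most three edges in the module are large. In a prism, every vertex set $U$ with $2\le|U|\le k-2$ has at least four boundary edges. This is clear if $U$ splits both cycles or neither. If it splits exactly one, we may complement $U$ so that it lies within that cycle, and it then has at least $2+|U|$ boundary edges.

Deleting the large edges therefore leaves every prism connected, apart from at most one isolated vertex in the whole module. We designate that vertex, or any gate if there is none. ∎

*Proof of Theorem 4.* Part (d) follows from Lemma 7, since zero detector values determine all the relays. If $b$ vanishes outside the probes, we take $\lambda^\circ=\infty$, and Lemma 7 gives (a) and (c). Assume from now on that it does not.

Call $\lambda=4^i$, for $i\in\mathbb Z$, *good* if it is regular and has a quiet equilibrium. All sufficiently small powers are good, because an exact equilibrium of $G$ is a quiet $\varepsilon$-equilibrium there. If all powers were good, regularity and part 1 of Lemma 8 would force every $p_g$ and $q_g$ to vanish. Let $4\lambda_1$ be the least power that is not good. Lemma 8 applies to $\lambda_1$. We call a probe healthy if its reader has $\lambda_1|\bar p_B|\le\delta$.

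*The network works up to $128\lambda_1$.* By Lemma 8 and regularity, every non-exceptional gate has $\lambda_1d_g\le k\gamma+4/k$. An exceptional gate affects the value of its bundle by at most $8/k$. By Lemma 6, every $\varepsilon$-equilibrium with $0\le\lambda\le128\lambda_1$, quiet or not, thus satisfies
$$z_B=[\ell_B]+O(1/k)\quad\text{for every bundle }B.\tag{3}$$
Since $128\delta<\eta/4$, every node, relay, and healthy reader obeys its equation to within $\eta/2$. This proves (a) for any choice of $\lambda^\circ\le128\lambda_1$.

*Some $\lambda^\circ\le128\lambda_1$ has no quiet equilibrium.* There are three cases.

**Case 1:** some reader has $\lambda_1|\bar p_B|>1/16$. Take $\lambda^\circ=128\lambda_1$, and suppose there is a quiet equilibrium there. The reader's level is at least $7$ in magnitude. By Lemma 6, its non-exceptional gates all have $w=4\sigma$ and $|x-4\sigma|\le\varepsilon$, for a common sign $\sigma$. The other bundles in its module have levels at most $3/2$ in magnitude.

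Consider any list of this module. The two entries involving the exceptional gate are at most $8$ in magnitude. At least $k-1$ other entries equal $4\sigma$. The remaining $O(k)$ entries are each $O(k\gamma)$, by Lemmas 6 and 8. Hence $E_2\ge16\binom{k-1}{2}-O(k)\ge1$.

**Case 2:** Case 1 fails, and some gate has $\lambda_1d_g>1/2$. This gate is exceptional. Take $\lambda^\circ=16\lambda_1$, and suppose there is a quiet equilibrium there. All levels are at most $2.1$ in magnitude. By part 4 of Lemma 8, the gate has either $|\lambda^\circ q|\le3$ and $|T'|\ge5$, or $|\lambda^\circ q|\ge5$ and $|T'|\le3$. Either way, $|x|\ge4-\varepsilon$ and $|w|=4$.

The other gates of its module have $|x|\le2.2$. Any list of the module thus has two entries whose product is at least $6$ in magnitude. The remaining $O(k)$ entries are each $O(k\gamma)$. Hence $|E_2|\ge6-O(1/k)\ge1$.

In both cases, consider the list detector that reads this $E_2$. By (1), (3), and quietness, its middle factor is at least $0.9$. Its level is then at least $0.9N_2-128\cdot11>1$ in magnitude, which contradicts quietness.

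**Case 3:** neither of the above holds. Then $4\lambda_1$ is regular. It is not good, so it has no quiet equilibrium, and we take $\lambda^\circ=4\lambda_1$.

In every $\varepsilon$-equilibrium at $\lambda^\circ$, some detector therefore has $|z_D|\ge2/3$, by (3). The relay of its station has value at least $1-\eta$, and so does every later relay. This proves (b).

*The alarm is not early.* We have $\lambda^\circ/K\le\lambda_1/100$. Along a curve as in (c), the quantity $\max_D|\ell_D|$ is continuous. It starts at no more than $1/10$ by Lemma 7, and it cannot lie in $(1/5,1]$ by Lemma 8. It thus stays at most $1/5$. By (3), all detector values are at most $1/3$ in magnitude. Induction along the relays gives $|\theta|\le\eta$. ∎

## 5 Long Paths

We now prove Theorem 1. An oscillator driven by $\theta$ would already give exponential Euclidean length. To force changes of support, we let oscillators push probes into pure strategies. A ray could try to freeze the probes first, so we arrange that a perturbation of one probe makes another oscillate.

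### 5.1 The Network

Let $\kappa=1/(40K)$ and $\eta=\kappa/1000$. Each node below is a continuous function of one linear form. We replace it by a rational polynomial in the same form that is bounded by $1$ and has error at most $\eta$. An $\eta$-solution then satisfies the original equations to within $2\eta$.

**Oscillators.** Let $\chi$ equal $0$ on $(-\infty,0.1]$, $1$ at $0.4$, $0$ at $0.6$, and $1$ on $[0.9,\infty)$, and be linear in between. An *oscillator* is a chain of nodes $c_0,\dots,c_n$ with $c_{i+1}=\chi(c_i)$. Its input is $c_0$ and its output is $c_n$. If the input is at most $0.1$, the output is within $2\eta$ of $0$.

Suppose $c_i$ moves continuously from at most $0.1$ to at least $0.9$. It passes through $0.4$ and later through $0.6$. So $c_{i+1}$ is successively within $2\eta$ of $0,1,0,1$. A downward passage is symmetric. By induction, one passage of the input yields $3^n+1$ successive times at which the output is alternately within $2\eta$ of $0$ and of $1$.

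The *main* oscillator has input $\psi(\theta)$. A further node $m$ applies to its output a continuous function into $[-1,1]$ that equals $0$ on $(-\infty,0.1]$, $1$ at $0.4$, and $-1$ at $0.6$.

**Pinwheels.** A *pinwheel* has two probes and four oscillators, with outputs $o_1^\pm$ and $o_2^\pm$. Define the linear forms
$$u_1=(1+\kappa)(o_1^+-o_1^-)+3m,\qquad u_2=(1+\kappa)(o_2^+-o_2^-),\qquad e_j=r_j-u_j .$$
Probe $j$ has advantage $-e_j$. Let $\rho:\mathbb R\to[0,1]$ be continuous, equal to $0$ below $2.2\kappa$ and to $1$ above $2.8\kappa$. The oscillator with output $o_1^\pm$ has input $\rho(\pm e_2)$. The oscillator with output $o_2^\pm$ has input $\rho(\mp e_1)$.

Our network consists of the main oscillator, the node $m$, and two pinwheels. We apply Theorem 4, ordering the stations oscillator by oscillator. After boundedly many agents are deleted, every remaining interaction is within a station or between consecutive stations. The treewidth is therefore bounded.

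### 5.2 Uniqueness of the Equilibrium

Write $\bar y_j=y_j/4$, and consider an exact equilibrium. By Theorem 4, the value of $\theta$ is fixed and $|\theta|\le\eta$. This determines the main oscillator and gives $|m|\le2\eta$. Hence $|u_j|\le1+\kappa+11\eta$.

A mixed probe has $e_j=0$. A probe with $\bar y_j=1$ has $0\ge e_j=1-u_j\ge-\kappa-11\eta$, and the case $\bar y_j=-1$ is symmetric. Thus $|e_j|<2.2\kappa$ in all cases. Every pinwheel oscillator then has output within $2\eta$ of $0$, so $|u_j|\le11\eta$.

This rules out pure probes, and so $e_1=e_2=0$ in each pinwheel. These values determine the oscillators, and then $r_j=u_j$ determines the probes. By Theorem 4(d), there is at most one equilibrium. By Nash's theorem, there is exactly one.

### 5.3 Changes of Support

Fix a ray and an $\varepsilon$-path. We discard the part before the last zero of $\lambda$, so that $\lambda\ge0$. Choose a pinwheel whose two probes are healthy. Let $b_1,b_2$ be their entries in the ray, and let $\beta=\max\{|b_1|,|b_2|\}$. If $\lambda^\circ=\infty$, we choose the pinwheel so that $\beta>0$, as Theorem 4(b) permits.

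Let $\langle u\rangle$ denote $u$ clipped to $[-1,1]$. For $\lambda\le\lambda^\circ$, the perturbed advantage of probe $j$ is within $\eta$ of $u_j+\lambda b_j-\bar y_j$. It follows that
$$|\bar y_j-\langle u_j+\lambda b_j\rangle|\le2\eta,\qquad|e_j-\langle u_j+\lambda b_j\rangle+u_j|\le3\eta .\tag{4}$$
Moreover, $\bar y_j=\pm1$ exactly whenever $\pm(u_j+\lambda b_j)>1+2\eta$.

**Case A: $\lambda^\circ\beta\le1/2$.** Follow the path until $\lambda$ first reaches $\lambda^\circ$. Then $\theta$ moves from within $\eta$ of $0$ to at least $1-\eta$. The output of the main oscillator crosses $[0.4,0.6]$ at least $3^n$ times, in alternating directions. So $m$ alternates at least $3^n$ times between being within $2\eta$ of $1$ and of $-1$. At those times, with the corresponding sign,
$$\pm(u_1+\lambda b_1)\ge3-(1+\kappa)-\tfrac12-11\eta>1+2\eta .$$
Probe 1 thus alternates between its two pure strategies.

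**Case B: $\lambda^\circ\beta>1/2$.** While $\lambda$ has stayed at most $18\kappa/\beta<\lambda^\circ/K$, Theorem 4(c) gives $|m|\le2\eta$. On this part of the path, we treat $3m$ as an error of at most $6\eta$ in either $u_j$. The description of the pinwheel is then invariant under the quarter turn $(\bar y_1,\bar y_2)\mapsto(\bar y_2,-\bar y_1)$, applied also to $u$, $e$, and $(b_1,b_2)$. We may therefore assume that
$$b_2>0,\qquad-b_2/6\le b_1\le6b_2,$$
since this sector is a right angle.

Take the first time at which $\lambda b_2=3\kappa$, and the last earlier time at which $\lambda b_2=2\kappa$. Because $\beta\le6b_2$, both lie in the part of the path just described. Between them,
$$2\kappa\le\lambda b_2\le3\kappa,\qquad-\kappa/2\le\lambda b_1\le18\kappa .$$

By (4), throughout this interval,
$$e_1\ge\min\{1-u_1,\lambda b_1\}-3\eta\ge-\kappa-14\eta .$$
Hence $\rho(-e_1)=0$, and $o_2^+$ is within $2\eta$ of $0$. This gives $-1-\kappa-11\eta\le u_2\le11\eta$, and so $|u_2+\lambda b_2|<1$. Applying (4) again, we obtain
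$$|e_2-\lambda b_2|\le3\eta .$$

It follows that $o_1^-$ stays within $2\eta$ of $0$, while $\rho(e_2)$ passes from $0$ to $1$. So $o_1^+$ alternates $3^n$ times. When it is within $2\eta$ of $1$, we have $u_1+\lambda b_1\ge1+\kappa/2-11\eta$, and so $\bar y_1=1$. When it is within $2\eta$ of $0$, we have $|\bar y_1|\le18\kappa+13\eta<1/2$, so the same action has probability less than $3/4$.

This completes the proof of Theorem 1. ∎

## 6 Discussion and Conclusions

### 6.1 Related Work on Path Length

Savani and von Stengel (2006) construct two-agent games in which every Lemke–Howson path is exponentially long. These paths correspond to rays with a single nonzero bonus. Theorem 1 covers all rays and tolerates constant error, but it requires many agents. Neither result contains the other.

The closest result in spirit is that of Black (2024), who constructs linear programs on which every choice of shadow gives an exponentially long simplex path. There the starting vertex is prescribed, and the construction confines the available directions to a thin cone. That technique does not apply here, because rays range over all directions and select their own starting points.

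The linear tracing procedure is the special case of the GW method in which the bonuses are the payoffs against a prior (Balthasar, 2010). On our games, both theorems therefore apply to tracing from any prior that does not leave all agents indifferent. In general, priors generate only some of the rays.

### 6.2 Related Work on Complexity

Computing approximate equilibria of graphical games is PPAD-complete (Daskalakis, Goldberg, & Papadimitriou, 2009), even at constant accuracy (Rubinstein, 2018). This is evidence that a good ray cannot be found efficiently. Theorem 1 shows, with no complexity assumption, that a good ray need not exist.

Goldberg et al. (2013) prove PSPACE-completeness for several prescribed homotopies, and for the set of all Lemke–Howson solutions. They handle the choice of label by using two copies of a game, so that one copy avoids the chosen label. A general ray perturbs every copy. Theorem 2 starts from the same complete problem as their work, and uses Theorem 4 to overcome this difficulty.

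Several of our ingredients are borrowed. The two-agent gate is a form of the arithmetic gadgets of Daskalakis et al. (2009). Replicating unreliable components goes back to von Neumann (1956), and $\hat f$ is a U-statistic in the sense of Hoeffding (1948). Iterating a folding map is a standard source of exponential oscillation. The registers in Appendix B compute and uncompute in the manner of Bennett (1973). Circuits that detect additive tampering have been studied in cryptography (Genkin, Ishai, Prabhakaran, Sahai, & Tromer, 2014). Those circuits rely on secret randomness, whereas ours rely on the straightness of the ray.

### 6.3 Conclusion and Further Work

We have shown that a two-action graphical game of bounded degree can impose a homotopy of its own on every perturbation ray. Consequently, no rule for selecting the ray gives the continuation method a polynomial worst-case bound, and the set of equilibria reachable by some ray can be PSPACE-hard to hit.

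These are worst-case results with very large constants, and they do not predict running times on typical games. They cover changes of the perturbation vector, or "wobbles," only while the bonuses remain within $\varepsilon$ of one ray. They do not cover larger changes of direction, or a quick-start that begins near an equilibrium.

The main question we leave open is whether Theorem 1 holds for two-agent or polymatrix games. Paths in those games are piecewise linear, so our detectors would have no curvature to measure. It would also be interesting to know whether degree three suffices.

## Appendix A. Table of Notation

| Symbol | Meaning |
|---|---|
| $s_i,\ P_i,\ b_i$ | strategy, advantage, and ray entry of agent $i$ |
| $\theta,\ z_v,\ f_v$ | network parameter, node value, and node polynomial |
| $y_j,\ r_j$ | strategy and reader of probe $j$ |
| $x,\ w,\ T$ | the two strategies of a gate, and its target |
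| $p,\ q$ | ray entries of $w$ and of $x$ |
| $z_B,\ \ell_B,\ \bar p_B$ | value, level, and average of $p$ for bundle $B$ |
| $d_g$ | size of gate $g$ |
| $E_j$ | elementary symmetric polynomial of degree $j$ |
| $\lambda^\circ$ | value of $\lambda$ at which the alarm is forced |

## Appendix B. Proof of Theorem 2

We build a network without probes in which moving $\theta$ from $1$ to $0$ carries out exponentially many steps along the line. Take $\eta=1/100$. We describe the nodes by finitely many continuous functions into $[-1,1]$, and replace these by rational polynomials, bounded by $1$, with error at most $\eta$. An $\eta$-solution satisfies the described equations to within $2\eta$.

**The computation.** A state is a pair $(v,c)$, where $v$ is a vertex and $c$ is a counter with $n+2$ bits. Define
$$F^+(v,c)=\begin{cases}(S(v),0)&\text{if $v$ has an outgoing arc,}\\(v,c+1)&\text{otherwise,}\end{cases}\qquad F^-(v,c)=\begin{cases}(P(v),0)&\text{if }c=0,\\(v,c-1)&\text{otherwise.}\end{cases}$$
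Let $\xi_0=(0^n,0)$ and $\xi_{i+1}=F^+(\xi_i)$. Then $F^-(\xi_{i+1})=\xi_i$ for $0\le i\le2^{n+1}$. The state $\xi_{2^{n+1}}$ contains the required vertex.

**The clock.** We measure angles in full turns. Let $\Phi_0:\mathbb R\to[0,1]$ be continuous, equal to $1$ for $\theta\le0.1$ and to $0$ for $\theta\ge0.3$. Let $\Phi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, with $\Phi=0$ on $[-0.1,0.1]$ and $\Phi(\varphi+1)=\Phi(\varphi)+2$.

The clock has stages $0,\dots,n$. Each stage is a pair of nodes representing a point of the plane. Stage $0$ computes the unit vector of angle $\Phi_0(\theta)$. If stage $i$ has angle $\varphi$ and norm at least $1/2$, stage $i+1$ computes the unit vector of angle $\Phi(\varphi)$. We extend this function continuously to smaller norms, which never occur in an $\eta$-solution.

Every $\eta$-solution determines real lifts $\varphi_i$ of these angles by
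$$|\varphi_0-\Phi_0(\theta)|\le\eta,\qquad|\varphi_{i+1}-\Phi(\varphi_i)|\le\eta .$$
The lifts depend continuously on the solution. By induction, $\varphi_i\in[-\eta,2^i+\eta]$. Moreover, $|\varphi_i|\le\eta$ when $\theta\ge0.3$, and $|\varphi_i-2^i|\le\eta$ when $\theta\le0.1$. Put $\tau=6\varphi_n$ and $J=6\cdot2^n$.

**Logic.** The *reading* of a node is $\psi$ of its value. If the function at a node equals $0$ or $1$, then the node's value is within $2\eta$ of that bit. Its reading is then exactly that bit, and remains so under small changes in its value.

A copy node computes the reading of its input. A NAND node computes one minus the product of two readings. With these nodes we can evaluate Boolean circuits exactly on Boolean readings, and distribute signals with bounded fan-out.

**Controls.** There are three control bits $(h_X,h_Y,d)$ and two registers $X$ and $Y$. The table gives their intended contents at the integer $j=6i+r$.

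| $r$ | $h_X$ | $h_Y$ | $d$ | $X$ | $Y$ |
|---|---|---|---|---|---|
| 0 | 1 | 1 | 0 | $\xi_{2i+1}$ | $\xi_{2i}$ |
| 1 | 1 | 0 | 0 | $\xi_{2i+1}$ | $\xi_{2i}$ |
| 2 | 1 | 0 | 1 | $\xi_{2i+1}$ | $\xi_{2i+2}$ |
| 3 | 1 | 1 | 1 | $\xi_{2i+1}$ | $\xi_{2i+2}$ |
| 4 | 0 | 1 | 1 | $\xi_{2i+1}$ | $\xi_{2i+2}$ |
| 5 | 0 | 1 | 0 | $\xi_{2i+3}$ | $\xi_{2i+2}$ |

Each control is computed from the last clock stage, as a function of $\tau$ modulo $6$. It equals its intended bit at $j$ when $|\tau-j|\le1/5$, and is linear between these intervals. A reset signal $R$ is a continuous function of $\theta$ that equals $0$ for $\theta\le0.3$ and $1$ for $\theta\ge0.9$. These four signals reach the registers through copy nodes.

The register nodes compute, bit by bit,
$$Y=R\,\xi_0+(1-R)\Bigl(h_YY+(1-h_Y)\bigl(dF^+(X)+(1-d)F^-(X)\bigr)\Bigr),$$
$$X=R\,\xi_1+(1-R)\Bigl(h_XX+(1-h_X)\bigl(dF^-(Y)+(1-d)F^+(Y)\bigr)\Bigr).$$
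Every variable on the right denotes a reading, and $F^\pm$ are evaluated by circuits. The network has polynomial size and uses a fixed library. We apply Theorem 4 to it.

**Claim.** *On any continuous curve of $\eta$-solutions that contains a point with $\theta\ge0.9$, every point with $\theta\le0.1$ has the values of $Y$ within $2\eta$ of $\xi_{2^{n+1}}$.*

*Proof.* The intervals $I_j=(j-1/5,\ j+6/5)$, for $0\le j<J$, cover the range of $\tau$. On $I_j$, the two controls that agree at $j$ and $j+1$ are read exactly. Call a register *fixed on $I_j$* if its intended contents at $j$ and $j+1$ come from the same $\xi_i$. Let $Q_j$ be the statement that the readings of the registers fixed on $I_j$ are as intended.

Suppose that $\tau\in I_j$ and $Q_j$ holds. We check that the function at each node of a fixed register equals the intended bit.

- If $d$ is the changing control, exactly one register is fixed. Its bit $h$ is $1$, so it copies itself.
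- If $h_X$ or $h_Y$ is changing, both registers are fixed. One copies itself. The other takes a convex combination of its own contents and a circuit output, and the table shows that these agree.
- A copy of $R$ can have a nonzero reading only when $\theta>0.3$. Then $|\tau|\le6\eta$, so $j=0$ and the reset values are the intended ones.

These nodes are therefore within $2\eta$ of their bits, so $Q_j$ continues to hold at nearby points of the curve. It is also a closed condition, because readings are continuous. Its truth value is thus locally constant while $\tau\in I_j$.

Only consecutive intervals overlap. On $I_{j-1}\cap I_j$, all three controls are read exactly and $R$ reads $0$. If either $Q_{j-1}$ or $Q_j$ omits a register, that register has $h=0$. It is then computed from the other register, and is correct whenever the other is. So both statements say that both registers are correct.

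The truth value of $Q_j$, for any $j$ with $\tau\in I_j$, is therefore well defined and constant along the curve. It is true when $\theta\ge0.9$, because the reset is on. When $\theta\le0.1$, we have $|\tau-J|\le6\eta$, so $Q_{J-1}$ holds. The register $Y$ is fixed on $I_{J-1}$, with intended contents $\xi_{2^{n+1}}$. ∎

Now take any ray $b$ and any $\varepsilon$-path. Let $\lambda_+$ and $\lambda_-$ be the values of $\lambda^\circ$ for $b$ and for $-b$. Both are finite, since there are no probes. Follow the path from its endpoint until $\lambda$ first equals $\lambda_+$ or $-\lambda_-$. By Theorem 4, this gives a curve of $\eta$-solutions that begins with $|\theta|\le\eta$ and ends with $\theta\ge1-\eta$.

By the claim, the values of $Y$ at the endpoint are within $2\eta$ of $\xi_{2^{n+1}}$. An error of $1/32$ in each probability changes these values by at most $1/4$. Rounding them recovers the last vertex of the line. ∎
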